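\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Condition}{Condition}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\renewcommand{\theAssumption}{A\arabic{Assumption}}
\renewcommand{\theCondition}{C\arabic{Condition}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\newcommand{\ev}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfe}{\bm{\epsilon}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\ft}{\widetilde{f}}
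\newcommand{\cid}{\xrightarrow{\mathcal{D}}}

\title{A Short Proof of the Limit Theory for the Partially Linear\\
Panel Model under Unobserved Linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Boukai and Shang (2019) introduced a penalized spline estimator that finds the linear
components of an additive panel model with fixed effects. They obtained its rate of
convergence, its selection consistency and its joint limit distribution. We give a short,
self-contained proof of all these results for both short and large panels. One deterministic
inequality shows that the global minimizer is close to the oracle least squares estimator, and
equal to it once the penalty level exceeds the estimation error. The oracle estimator is then
studied by moment calculations, with no chaining, no exponential inequality and no special
spline basis. The rate conditions required are weaker than the original ones. In particular,
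inference in short panels is valid for every smoothness index above $1$, rather than above
$3/2$.
\end{abstract}

\section{Introduction}\label{sec:intro}
A partially linear panel model describes some regressors by slopes and the others by unknown
curves, while fixed effects absorb the differences between individuals. When the linear
regressors are known in advance, the model is well understood. For instance, \citet{bl02}
studied series estimation, and \citet{hcl08} developed kernel estimators and specification
tests. More recently, \citet{rvl26} derived convergence rates for high-dimensional additive
panels with interactive effects and a fixed basis for each component.

In applications the linear regressors usually have to be found from the data. For
cross-sectional data, \citet{zcl11}, \citet{hwm12} and \citet{llr15} did so by penalizing the
nonlinear part of each component. For panel data, \citet{lbs19}, henceforth LBS, applied the
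SCAD penalty of \citet{fl01} to a centralized spline expansion. Their main theorem gives the
joint normal limit of the estimated slopes and curves without prior knowledge of which
components are linear. It rests on a rate theorem and a selection theorem. To our knowledge,
theirs is the only proof of these results. It consists of 29 lemmas and four propositions, and
it develops the theory separately for fixed and diverging $T$. Its tools include four chaining
arguments, a Bernstein inequality for mixing sequences, a transformed B-spline basis, and an
expansion for general sieve functionals.

This paper proves the same theorems from five short lemmas. Three observations make this
possible.
\begin{enumerate}[label=(\alph*)]
\item On the whole sieve space, the concave part of the penalty can be absorbed by half of the
quadratic loss. The resulting inequality, (\ref{eq:key}) below, gives the rate, the selection
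and the equality with the oracle estimator at once. The penalty plays no further role.
\item The Gram matrix of one individual has a trace of at most the order of the sieve
dimension, whatever the value of $T$. One variance calculation across individuals therefore
replaces all four chaining arguments, in both panel regimes.
\item The oracle estimator is linear in the responses, and its weights depend on the regressors
only. The cost of replacing them by nonrandom weights is controlled by the variance in (b).
\end{enumerate}
Apart from Lyapunov's central limit theorem, we quote only Jackson's theorem for splines and
the inequalities of Davydov and Burkholder. No result of LBS is used.

Several ingredients have a history. That a concave penalized estimator can coincide with the
oracle estimator was shown in other models by \citet{kco08}, \citet{z10}, \citet{kk12} and
\citet{zz12}, and for linearity detection by \citet{hwm12}. LBS also compare their estimator
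with the oracle fit, by a localization in several stages. The comparison of empirical and
population norms follows \citet{h98}. Observations (b) and (c) adapt the treatment of series
estimators in \citet{n97}, with individuals in place of observations; see \citet{bcck15} for
sharper results with i.i.d.\ data. Our contribution is the global inequality in (a), and a
reduction of the panel problem under which these elementary tools suffice.

Sections \ref{sec:model} and \ref{sec:estimation} recall the model and the estimator. Section
\ref{sec:theory} states the theorems, numbered as in LBS, and checks that they contain the
original ones. All proofs are in the Appendix.

\medskip
\noindent\textbf{Notation:} We write $\lfloor m\rfloor$ for the greatest integer strictly below
$m$, and $\|\xi\|_{L^q}=(\ev|\xi|^q)^{1/q}$ for a random variable $\xi$. For a function $g$ on
a unit cube, $\|g\|_\infty$ is the supremum norm and $\|g\|_2^2=\int g^2-(\int g)^2$. The
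Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$. Limits are taken as
$N\to\infty$, and $T$ may depend on $N$. The positive constants $c$ and $C$ are free of $N$,
$i$ and $t$, and may change from line to line.

\section{Partially Linear Panel Model with Unknown Structure}\label{sec:model}
We observe the first $N$ members of a sequence of individuals over $T$ periods, with
\begin{equation}\label{eq:model}
Y_{it}=f_0(\bfZ_{it})+\alpha_i^0+\epsilon_{it},\qquad
f_0(\bfz)=\sum_{j=1}^p f_{j,0}(z_j).
\end{equation}
Here $\bfZ_{it}\in[0,1]^p$ with $p$ fixed, $\alpha_i^0$ is a fixed effect, and $\epsilon_{it}$
is an error. The coordinates are labeled so that $f_{j,0}$ is linear exactly when $j\le d$.
Neither $d$ nor the labeling is known to the statistician. Put
$\bfW_i=(\bfZ_{i1},\ldots,\bfZ_{iT})$ and $\ZZ=(\bfW_1,\ldots,\bfW_N)$. Let
$\bfe_i=(\epsilon_{i1},\ldots,\epsilon_{iT})^\top$, and let $\bfY,\bfe\in\mathbb{R}^{NT}$ be
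the stacked responses and errors.

\section{Penalized Estimation}\label{sec:estimation}
\subsection{Centralized Spline}
For each $j$, fix a degree $r_j\ge1$ and take knots $0=t_{j,0}<\cdots<t_{j,M_j}=1$ with largest
spacing $h_j$. The centralized spline space $\Theta_j$ consists of the splines of degree $r_j$
with these simple knots whose integral over $[0,1]$ is zero. Its dimension is $M_j+r_j-1$. For
$g_j\in\Theta_j$, let $g_{j,-}$ be its $L^2[0,1]$ projection on the span of $z-1/2$, and let
$g_{j,\sim}=g_j-g_{j,-}$. These are the linear and nonlinear parts that LBS define through an
explicit basis. The sieve space and its correctly specified subspace are
\[
\Theta=\Big\{g(\bfz)=\sum_{j=1}^p g_j(z_j):g_j\in\Theta_j\Big\},\qquad
\Theta^0=\{g\in\Theta:g_{j,\sim}=0\text{ for }j\le d\}.
\]
Functions of different coordinates with zero integrals are orthogonal under Lebesgue measure.
Hence
\begin{equation}\label{eq:orth}
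\|g\|_2^2=\sum_{j=1}^p\|g_j\|_2^2
=\sum_{j=1}^p\big(\|g_{j,-}\|_2^2+\|g_{j,\sim}\|_2^2\big),\qquad g\in\Theta.
\end{equation}

\subsection{Penalized Estimator}
For arrays $x,y\in\mathbb{R}^{NT}$, write $\bar x_i=T^{-1}\sum_t x_{it}$ and
\[
\zeta_i(x,y)=\frac1T\sum_{t=1}^T(x_{it}-\bar x_i)(y_{it}-\bar y_i),\qquad
\langle x,y\rangle_{NT}=\frac1N\sum_{i=1}^N\zeta_i(x,y).
\]
The fixed effects drop out of these forms. A function $g$ is identified with the array
$(g(\bfZ_{it}))$, and $\langle g,f\rangle=\ev\langle g,f\rangle_{NT}$ is computed with $g$ and
$f$ held fixed. The associated seminorms are $\|\cdot\|_{NT}$ and $\|\cdot\|$. Both are bounded
by $\|\cdot\|_\infty$.

The estimator $\fh$ of LBS is a global minimizer over $\Theta$ of
\begin{equation}\label{eq:objective}
l_{NT}(f)=\|\bfY-f\|_{NT}^2+\sum_{j=1}^p p_\lambda\big(\|f_{j,\sim}\|_{NT}\big),
\end{equation}
where $\lambda=\lambda_{NT}$ and $p_\lambda$ is the SCAD penalty with a fixed parameter
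$\kappa>2$. That is, $p_\lambda(0)=0$ and
$p_\lambda'(x)=\min\{\lambda,(\kappa\lambda-x)_+/(\kappa-1)\}$ for $x>0$. Besides continuity,
we use only that
\begin{equation}\label{eq:scad}
0\le p_\lambda\le\kappa\lambda^2,\qquad
p_\lambda(x)=\lambda x\text{ on }[0,\lambda],\qquad
p_\lambda\text{ is constant on }[\kappa\lambda,\infty).
\end{equation}
The oracle estimator $\ft$ is the minimizer of $\|\bfY-f\|_{NT}$ over $\Theta^0$. Both
estimators exist when $\|\cdot\|_{NT}$ is a norm on $\Theta$, since the criteria are then
continuous and coercive. This event will have probability tending to one, so their definition
outside it is immaterial.

\section{Asymptotic Theory}\label{sec:theory}
A function on $[0,1]$ is called $m$-smooth if its derivative of order $\lfloor m\rfloor$ exists
and is H\"older continuous with exponent $m-\lfloor m\rfloor$. With the smoothness indices
$m_j$ of Assumption \ref{A3} below, all rates are expressed through
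\[
K=\sum_{j=1}^p h_j^{-1},\qquad \rho^2=\sum_{j=d+1}^p h_j^{2m_j},\qquad
\gamma^2=\frac{K}{NT}+\rho^2 .
\]

\subsection{Consistency}
We keep the assumptions of LBS. The first describes a short panel, the second a large panel,
and the third is common to both.

\begin{Assumption}\label{A1}
$T\ge2$ is fixed, and each $\bfW_i$ has a density on $[0,1]^{pT}$ with values in
$[a_1^{-1},a_1]$.
\end{Assumption}

\begin{Assumption}\label{A2}
$T\to\infty$. For each $i$, the sequence $(\bfZ_{it})_t$ is stationary, and its $\alpha$-mixing
coefficient at lag $k$ is at most $a_4^k$, where $0\le a_4<1$. The density of $\bfZ_{i1}$ on
$[0,1]^p$ has values in $[a_3^{-1},a_3]$.
\end{Assumption}

\begin{Assumption}\label{A3}
\begin{enumerate}[label=(\roman*)]
\item $\bfW_1,\ldots,\bfW_N$ are independent.
\item The spectrum of $\ev(\bfe\bfe^\top|\ZZ)$ lies in $[a_2^{-1},a_2]$, and
$\ev(\epsilon_{it}|\bfZ_{it})=0$ for all $i,t$.
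\item Every $f_{j,0}$ has integral zero. For $j\le d$, $f_{j,0}(z)=\beta_{j,0}(z-1/2)$. For
$j>d$, $f_{j,0}$ is $m_j$-smooth with $m_j>1$, and
$\inf_\beta\int_0^1|f_{j,0}(z)-\beta(z-1/2)|^2dz\ge a_6>0$.
\item Every knot spacing in coordinate $j$ is at least $h_j/a_7$.
\item $r_j\ge\lfloor m_j\rfloor$ for $j>d$.
\end{enumerate}
\end{Assumption}

The requirement $T\ge2$ is implicit in LBS, as the criterion vanishes when $T=1$. The following
condition collects the hypotheses shared by all the theorems.

\begin{Condition}\label{C1}
Assumption \ref{A3} holds, $\lambda\to0$, $\rho\to0$ and $K^2=o(N)$. In addition, either
\begin{enumerate}[label=(\alph*)]
\item Assumption \ref{A1} holds, or
\item Assumption \ref{A2} holds and $K=o(T^2)$.
\end{enumerate}
\end{Condition}

\begin{theorem}\label{thm:rate}
Under Condition \ref{C1}, $\|\fh-f_0\|^2=O_P(\gamma^2)$ and $\|\fh-f_0\|_2^2=O_P(\gamma^2)$.
\end{theorem}

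No lower bound on $\lambda$ is needed for estimation. When $\lambda$ dominates the rate
$\gamma$, the penalized estimator can be identified exactly.

\begin{theorem}\label{thm:select}
Suppose that Condition \ref{C1} holds and $\gamma=o(\lambda)$. With probability tending to one,
$\ft$ is the unique global minimizer of $l_{NT}$, and
\[
\fh_{j,\sim}=0\ \text{ for }j\le d,\qquad \fh_{j,\sim}\ne0\ \text{ for }j>d.
\]
\end{theorem}

Note that $K^2\asymp\sum_jh_j^{-2}$, and that $\rho\to0$ if and only if $\sum_{j>d}h_j\to0$.
Thus these are the hypotheses of Theorems 1 and 2 of LBS, except that their large-panel
requirement $K=o(T)$ has been relaxed to $K=o(T^2)$.

\subsection{Solution Path}
As $\lambda$ ranges over $[0,\infty)$, the minimizers of (\ref{eq:objective}) form the solution
path. The path contains the estimator of Theorem \ref{thm:select}, which gives Corollary 1 of
LBS.

\begin{corollary}
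Under the hypotheses of Theorem \ref{thm:select}, with probability tending to one, some
estimator on the solution path is linear in exactly the coordinates $1,\ldots,d$.
\end{corollary}

\subsection{Joint Asymptotic Distribution}
Fix $z_{d+1,0},\ldots,z_{p,0}\in[0,1]$. For $g\in\Theta$ or $g=f_0$, let $\mathcal{L}_j(g)$ be
the slope of the linear part of the $j$-th component if $j\le d$, and the value of that
component at $z_{j,0}$ if $j>d$. Write $\widehat\beta_j=\mathcal{L}_j(\fh)$ for $j\le d$. Let
$v_j^*\in\Theta^0$ be the Riesz representative defined by
\[
\langle v_j^*,g\rangle=\mathcal{L}_j(g)\quad\text{for all }g\in\Theta^0 .
\]
It exists for large $N$ by Lemma \ref{lem:norm}, and it is the function $v_{NT,j}^*$ of LBS.
Their standard deviation inner product is
\[
\langle g,f\rangle_{\sd}=NT\,\ev\big(\langle g,\bfe\rangle_{NT}\langle f,\bfe\rangle_{NT}\big),
\qquad \|g\|_{\sd}^2=\langle g,g\rangle_{\sd}.
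\]
Put $s_j=1$ for $j\le d$ and $s_j=h_j^{1/2}$ for $j>d$. The two remaining assumptions of LBS
read as follows.

\begin{Assumption}\label{A4}
\begin{enumerate}[label=(\roman*)]
\item $\ev(\epsilon_{it}^4|\ZZ)\le a_8$ for all $i,t$.
\item The pairs $(\bfW_i,\bfe_i)$ are independent.
\item If $T\to\infty$, then for each $i$ the $\alpha$-mixing coefficient of
$(\bfZ_{it},\epsilon_{it})_t$ at lag $k$ is at most $a_9^k$, where $0<a_9<1$.
\end{enumerate}
\end{Assumption}

\begin{Assumption}\label{A5}
The matrix $\big(s_js_k\langle v_j^*,v_k^*\rangle_{\sd}\big)_{j,k\le p}$ converges to a positive
definite matrix $\Sigma$.
\end{Assumption}

We can now state the main theorem.

\begin{theorem}\label{thm:joint}
Suppose that Condition \ref{C1} and Assumptions \ref{A4} and \ref{A5} hold, $\gamma=o(\lambda)$
and $NT\rho^2\to0$. Then
\[
\begin{pmatrix}
\big(\sqrt{NT}\,(\widehat\beta_j-\beta_{j,0})\big)_{j\le d}\\[4pt]
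\big(\sqrt{NTh_j}\,(\fh_j(z_{j,0})-f_{j,0}(z_{j,0}))\big)_{j>d}
\end{pmatrix}\cid\mathrm{N}(0,\Sigma).
\]
\end{theorem}

The display in Theorem 3 of LBS omits the factors $\sqrt{h_j}$. This is a misprint: the factors
are required by their Assumption A5 and are present in their appendix. The marginal limits do
not need Assumption \ref{A5}.

\begin{theorem}\label{thm:marginal}
Suppose that Condition \ref{C1} and Assumption \ref{A4} hold, $\gamma=o(\lambda)$ and
$NT\rho^2\to0$. Then, for fixed $z_{1,0},\ldots,z_{p,0}\in[0,1]$,
\[
\frac{\sqrt{NT}\,\big(\fh_j(z_{j,0})-f_{j,0}(z_{j,0})\big)}{\|v_j^*\|_{\sd}}\cid
\begin{cases}
\mathrm{N}\big(0,(z_{j,0}-1/2)^2\big),& j\le d,\\
\mathrm{N}(0,1),& j>d.
\end{cases}
\]
\end{theorem}

\begin{Remark}
Theorems \ref{thm:joint} and \ref{thm:marginal} contain those of LBS, who take $h_j=h$ and put
$m_*=\min_{j>d}m_j$. In both regimes they assume $\lambda\to0$, $h^{-1}=o(NT\lambda^2)$,
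$h^{2m_*}=o(\lambda^2)$ and $NTh^{2m_*}\to0$. These give $\gamma=o(\lambda)$ and
$NT\rho^2\to0$. For short panels they assume $h^{-3}=o(N)$, which implies $K^2=o(N)$. For large
panels they assume $h^{-5}=o(N^2)$ and $h^{-1}=o(T)$, which imply $K^2=o(N)$ and $K=o(T^2)$.
Their other rate conditions are not needed. In a short panel, our bandwidth range
$N^{-1/2}\ll h\ll N^{-1/(2m_*)}$ is nonempty for every $m_*>1$, while theirs requires
$m_*>3/2$.
\end{Remark}

\begin{Remark}\label{rem:exo}
Assumption \ref{A3}(ii) imposes only contemporaneous exogeneity, and we do not strengthen it to
$\ev(\bfe|\ZZ)=0$. For fixed $T$, one step of Lemma \ref{lem:clt} uses the fact that the law of
$(\bfW_i,\bfe_i)$ does not change with $N$. That step is trivial if $\ev(\bfe|\ZZ)=0$, and all
other steps apply to triangular arrays as written.

For triangular arrays with fixed $T$, contemporaneous exogeneity alone does not give a centered
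limit. To see this, take $p=d=1$ and $T=2$. Let the $Z_{it}$ be uniform and the $e_{it}$
standard normal, all independent, and put $\epsilon_{it}=e_{it}+N^{-1/2}(Z_{i,3-t}-1/2)$.
Assumptions \ref{A1}, \ref{A3} and \ref{A4} hold with $a_2=3/2$. Up to fixed effects, however,
this is the model with errors $e_{it}$ and slope $\beta_{1,0}-N^{-1/2}$. The limit of
$\sqrt{NT}(\widehat\beta_1-\beta_{1,0})$ therefore has mean $-\sqrt2$.
\end{Remark}

\begin{thebibliography}{99}
\bibitem[Baltagi and Li(2002)]{bl02}
Baltagi, B. H. and Li, D. (2002). Series estimation of partially linear panel data models with
fixed effects. \emph{Annals of Economics and Finance}, 3:103--116.

\bibitem[Belloni et al.(2015)]{bcck15}
Belloni, A., Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Some new asymptotic theory
for least squares series: Pointwise and uniform results. \emph{Journal of Econometrics},
186:345--366.

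\bibitem[de Boor(2001)]{db01}
de Boor, C. (2001). \emph{A Practical Guide to Splines}, revised edition. Springer.

\bibitem[Fan and Li(2001)]{fl01}
Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle
properties. \emph{Journal of the American Statistical Association}, 96:1348--1360.

\bibitem[Hall and Heyde(1980)]{hh80}
Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic
Press.

\bibitem[Hansen(1991)]{h91}
Hansen, B. E. (1991). Strong laws for dependent heterogeneous processes. \emph{Econometric
Theory}, 7:213--221.

\bibitem[Henderson et al.(2008)]{hcl08}
Henderson, D. J., Carroll, R. J., and Li, Q. (2008). Nonparametric estimation and testing of
fixed effects panel data models. \emph{Journal of Econometrics}, 144:257--275.

\bibitem[Huang et al.(2012)]{hwm12}
Huang, J., Wei, F., and Ma, S. (2012). Semiparametric regression pursuit. \emph{Statistica
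Sinica}, 22:1403--1426.

\bibitem[Huang(1998)]{h98}
Huang, J. Z. (1998). Projection estimation in multiple regression with application to functional
ANOVA models. \emph{Annals of Statistics}, 26:242--272.

\bibitem[Kim et al.(2008)]{kco08}
Kim, Y., Choi, H., and Oh, H.-S. (2008). Smoothly clipped absolute deviation on high dimensions.
\emph{Journal of the American Statistical Association}, 103:1665--1673.

\bibitem[Kwon and Kim(2012)]{kk12}
Kwon, S. and Kim, Y. (2012). Large sample properties of the SCAD-penalized maximum likelihood
estimation on high dimensions. \emph{Statistica Sinica}, 22:629--653.

\bibitem[Lian et al.(2015)]{llr15}
Lian, H., Liang, H., and Ruppert, D. (2015). Separation of covariates into nonparametric and
parametric parts in high-dimensional partially linear additive models. \emph{Statistica Sinica},
25:591--607.

\bibitem[Liu et al.(2019)]{lbs19}
Liu, R., Boukai, B., and Shang, Z. (2019). Statistical inference on partially linear panel model
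under unobserved linearity. arXiv:1911.08830.

\bibitem[McLeish(1975)]{m75}
McLeish, D. L. (1975). A maximal inequality and dependent strong laws. \emph{Annals of
Probability}, 3:829--839.

\bibitem[Newey(1997)]{n97}
Newey, W. K. (1997). Convergence rates and asymptotic normality for series estimators.
\emph{Journal of Econometrics}, 79:147--168.

\bibitem[R\"ucker et al.(2026)]{rvl26}
R\"ucker, M., Vogt, M., and Linton, O. (2026). High-dimensional panel data models with
interactive fixed effects: Beyond the linear case. arXiv:2608.02055.

\bibitem[Zhang(2010)]{z10}
Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty.
\emph{Annals of Statistics}, 38:894--942.

\bibitem[Zhang and Zhang(2012)]{zz12}
Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for
high-dimensional sparse estimation problems. \emph{Statistical Science}, 27:576--593.

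\bibitem[Zhang et al.(2011)]{zcl11}
Zhang, H. H., Cheng, G., and Liu, Y. (2011). Linear or nonlinear? Automatic structure discovery
for partially linear models. \emph{Journal of the American Statistical Association},
106:1099--1112.
\end{thebibliography}

\newpage
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Condition \ref{C1} is in force throughout, and $N$ is sufficiently large. Let $D=\dim\Theta$.
Since $M_j\le a_7/h_j$, we have $D\le CK$.

\subsection{Proof of Theorems \ref{thm:rate} and \ref{thm:select}}

\begin{lemma}\label{lem:spline}
\begin{enumerate}[label=(\roman*)]
\item For $g\in\Theta$, $\|g\|_\infty^2\le CK\|g\|_2^2$ and
$\|g(\bfZ_{it})\|_{L^4}\le CK^{1/4}\|g\|_2$.
\item There is a nonrandom $f_*\in\Theta^0$ with $f_{*,j}=f_{j,0}$ for $j\le d$ and
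$\sum_j\|f_{*,j}-f_{j,0}\|_\infty\le C\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:spline}]
(i) A polynomial $P$ of degree at most $r_j$ satisfies $\sup_IP^2\le C|I|^{-1}\int_IP^2$ on every
interval $I$, by rescaling and the equivalence of norms in finite dimension. Applied to the knot
intervals, this gives $\|g_j\|_\infty\le Ch_j^{-1/2}\|g_j\|_2$. The first bound follows from the
Cauchy--Schwarz inequality and (\ref{eq:orth}). Since $\bfZ_{it}$ has a bounded density,
$\ev g^4(\bfZ_{it})\le C\|g\|_\infty^2\|g\|_2^2$, which gives the second.

(ii) Jackson's theorem for splines \citep[Chapter XII]{db01} states that if $f\in C^k[0,1]$ and
$k\le r$, then on any knots with largest spacing $h$ some spline of degree $r$ is uniformly
within $C_rh^k\omega(f^{(k)},h)$ of $f$. Here $\omega$ is the modulus of continuity. If
$\int f=0$, subtracting the integral of the spline at most doubles the error. Apply this to
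$f_{j,0}$ with $k=\lfloor m_j\rfloor$ for each $j>d$.
\end{proof}

The next lemma is our only tool for serial dependence, and it is needed only when $T\to\infty$.
It is a standard bound. We include the proof, which uses the martingale decomposition of
\citet{m75} in the manner of \citet{h91}.

\begin{lemma}\label{lem:mix}
Let $\xi_1,\ldots,\xi_T$ be centered random variables with $\|\xi_t\|_{L^4}\le B$. Suppose that
their $\alpha$-mixing coefficient at lag $k$ is at most $a^k$, where $0<a<1$. Then
$\|\sum_t\xi_t\|_{L^3}\le CB\sqrt T$, where $C$ depends only on $a$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:mix}]
Davydov's inequality \citep[Corollary A.2]{hh80} gives
$|\operatorname{Cov}(U,V)|\le8\alpha^{1/12}\|U\|_{L^4}\|V\|_{L^{3/2}}$, where $\alpha$ is the
mixing coefficient between $\sigma(U)$ and $\sigma(V)$. Burkholder's inequality
\citep[Theorem 2.10]{hh80}, followed by Minkowski's, gives
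$\|\sum_tX_t\|_{L^3}^2\le C\sum_t\|X_t\|_{L^3}^2$ for martingale differences $X_t$.

Let $\mathcal F_s=\sigma(\xi_1,\ldots,\xi_s)$, which is trivial for $s\le0$. By Davydov's
inequality and duality, $\|\ev(\xi_t|\mathcal F_{t-k})\|_{L^3}\le8Ba^{k/12}$ for $k\ge0$. Now
$\xi_t=\sum_{k\ge0}X_{tk}$, where
$X_{tk}=\ev(\xi_t|\mathcal F_{t-k})-\ev(\xi_t|\mathcal F_{t-k-1})$. For each $k$ these are
martingale differences in $t$, so $\|\sum_tX_{tk}\|_{L^3}\le CBa^{k/12}\sqrt T$. Summing over
$k$ completes the proof.
\end{proof}

In case (b) of Condition \ref{C1}, Lemmas \ref{lem:spline}(i) and \ref{lem:mix} imply that
$\bar g_i=T^{-1}\sum_tg(\bfZ_{it})$ satisfies
\begin{equation}\label{eq:mean}
\Var(\bar g_i)\le\frac{C\sqrt K}{T}\|g\|_2^2=o(1)\|g\|_2^2,
\quad\text{uniformly in $i$ and $g\in\Theta$.}
\end{equation}

\begin{lemma}\label{lem:norm}
\begin{enumerate}[label=(\roman*)]
\item $c\|g\|_2\le\|g\|\le C\|g\|_2$ for all $g\in\Theta$.
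\item There is a $\ZZ$-measurable $\Delta\ge0$ with $\ev\Delta^2\le CK^2/N\to0$ such that
\[
|\langle g,f\rangle_{NT}-\langle g,f\rangle|\le\Delta\|g\|\|f\|\quad\text{for all }g,f\in\Theta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:norm}]
(i) In case (a), the nonnegative function $\zeta_i(g,g)$ of $\bfW_i$ has Lebesgue integral
$(1-1/T)\|g\|_2^2$. Its expectation is within a factor $a_1$ of this value. In case (b),
stationarity gives $\ev\zeta_i(g,g)=\Var(g(\bfZ_{i1}))-\Var(\bar g_i)$. The first term equals
$\min_{x\in\mathbb{R}}\ev(g(\bfZ_{i1})-x)^2$, so it is within a factor $a_3$ of $\|g\|_2^2$. The
second is negligible by (\ref{eq:mean}). In both cases, average over $i$.

(ii) Let $\phi_1,\ldots,\phi_D$ be a basis of $\Theta$ that is orthonormal for
$\langle\cdot,\cdot\rangle$. By (i) and Lemma \ref{lem:spline}(i),
\[
\sum_k\phi_k^2(\bfz)=\sup_{g\in\Theta,\ \|g\|=1}g^2(\bfz)\le CK .
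\]
The matrices $G_i=(\zeta_i(\phi_k,\phi_l))_{k,l}$ are independent and positive semidefinite, and
\[
\|G_i\|_F\le\operatorname{tr}G_i\le\frac1T\sum_{t}\sum_k\phi_k^2(\bfZ_{it})\le CK .
\]
Take $\Delta=\|N^{-1}\sum_i(G_i-\ev G_i)\|_F$. The stated inequality holds because the Frobenius
norm dominates the operator norm. By independence,
$\ev\Delta^2\le N^{-2}\sum_i\ev\|G_i\|_F^2\le CK^2/N$.
\end{proof}

Define $\Omega=\{\Delta\le1/2\}$. This event depends only on $\ZZ$, and $\pr(\Omega)\to1$. On
$\Omega$, the norms $\|\cdot\|_{NT}$, $\|\cdot\|$ and $\|\cdot\|_2$ are equivalent on $\Theta$,
with constants free of $N$. By (\ref{eq:orth}), there is thus a constant $L\ge1$ such that, on
$\Omega$,
\begin{equation}\label{eq:L}
\|g_{j,\sim}\|_{NT}\le L\|g\|_{NT}\quad\text{for all }g\in\Theta\text{ and }j\le p.
\end{equation}
On $\Omega$, let $\Pi$ be the orthogonal projection onto $\Theta$ for
$\langle\cdot,\cdot\rangle_{NT}$, and put $\delta=\|\Pi\bfY-f_*\|_{NT}$. Since $\ft$ is the
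projection of $\Pi\bfY$ onto $\Theta^0$ and $f_*\in\Theta^0$,
\begin{equation}\label{eq:pyth}
\|\Pi\bfY-\ft\|_{NT}^2+\|\ft-f_*\|_{NT}^2=\delta^2 .
\end{equation}
The following deterministic lemma is the only place where the penalty enters.

\begin{lemma}\label{lem:oracle}
On $\Omega$, suppose that some $b>0$ satisfies
\begin{equation}\label{eq:b}
2p\kappa L^2\lambda^2\le b^2\qquad\text{and}\qquad
\|\ft_{j,\sim}\|_{NT}\ge b+\kappa\lambda\ \text{ for all }j>d.
\end{equation}
Then every global minimizer $\fh$ of $l_{NT}$ satisfies $\|\fh-\ft\|_{NT}\le4\delta$. If
moreover $4L\delta\le\lambda$, then $\fh=\ft$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:oracle}]
Put $g=\fh-\ft$ and $x_j=\|g_{j,\sim}\|_{NT}$. We follow the terms of $l_{NT}$ as $\ft$ is
replaced by $\ft+g$.

For $j\le d$, the penalty increases by $p_\lambda(x_j)$. For $j>d$, by (\ref{eq:scad}) and
(\ref{eq:b}), the penalty is unchanged if $x_j\le b$, and it never decreases by more than
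$\kappa\lambda^2$. By (\ref{eq:L}) and (\ref{eq:b}), its decrease is therefore at most
\[
\kappa\lambda^2x_j^2/b^2\le\|g\|_{NT}^2/(2p).
\]

The loss changes by $\|g\|_{NT}^2-2\langle\Pi\bfY-\ft,g\rangle_{NT}$. The function
$\Pi\bfY-\ft$ has norm at most $\delta$ by (\ref{eq:pyth}), and it is orthogonal to
$g-\sum_{j\le d}g_{j,\sim}\in\Theta^0$. Its inner product with $g$ is thus bounded both by
$\delta\|g\|_{NT}$ and by $\delta\sum_{j\le d}x_j$. Altogether,
\begin{equation}\label{eq:key}
0\ge l_{NT}(\fh)-l_{NT}(\ft)\ge\frac12\|g\|_{NT}^2
-2\delta\min\Big\{\|g\|_{NT},\sum_{j\le d}x_j\Big\}+\sum_{j\le d}p_\lambda(x_j).
\end{equation}

The first entry of the minimum gives $\|g\|_{NT}\le4\delta$. If $4L\delta\le\lambda$, then
$x_j\le\lambda$ by (\ref{eq:L}), so $p_\lambda(x_j)=\lambda x_j\ge2\delta x_j$. The second entry
of the minimum now gives $\|g\|_{NT}^2\le0$, that is, $g=0$.
\end{proof}

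\begin{proof}[Proof of Theorems \ref{thm:rate} and \ref{thm:select}]
Let $g\in\Theta$ be nonrandom or depend on $\ZZ$ only. Since
$NT\langle g,\bfe\rangle_{NT}=\sum_{i,t}(g(\bfZ_{it})-\bar g_i)\epsilon_{it}$, Assumption
\ref{A3}(ii) gives
\begin{equation}\label{eq:noise}
a_2^{-1}\|g\|_{NT}^2\le NT\,\ev\big(\langle g,\bfe\rangle_{NT}^2\,\big|\,\ZZ\big)
\le a_2\|g\|_{NT}^2 .
\end{equation}
We work on $\Omega$. Summing (\ref{eq:noise}) over a $\ZZ$-measurable basis of $\Theta$ that is
orthonormal for $\langle\cdot,\cdot\rangle_{NT}$ yields
$\ev(\|\Pi\bfe\|_{NT}^2|\ZZ)\le a_2D/(NT)$. By (\ref{eq:model}) and Lemma \ref{lem:spline}(ii),
\[
\delta\le\|\Pi\bfe\|_{NT}+\|f_0-f_*\|_\infty=O_P(\gamma)=o_P(1).
\]
For $j>d$, Assumption \ref{A3}(iii), (\ref{eq:orth}) and (\ref{eq:pyth}) give
\[
\|\ft_{j,\sim}\|_2\ge\|f_{j,0}-\ft_{j,-}\|_2-\|\ft_j-f_{j,0}\|_2\ge\sqrt{a_6}-C(\delta+\rho).
\]
As $\lambda\to0$, it follows that (\ref{eq:b}) holds with probability tending to one for some
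constant $b>0$. On that event, Lemma \ref{lem:oracle} and (\ref{eq:pyth}) give
$\|\fh-f_*\|_{NT}\le5\delta$. Hence
\[
\|\fh-f_0\|+\|\fh-f_0\|_2\le C(\delta+\rho)=O_P(\gamma),
\]
which is Theorem \ref{thm:rate}. If $\gamma=o(\lambda)$, then also $4L\delta\le\lambda$ with
probability tending to one, and Lemma \ref{lem:oracle} gives $\fh=\ft$. Finally,
$\ft_{j,\sim}=0$ for $j\le d$ by definition, and $\ft_{j,\sim}\ne0$ for $j>d$ by (\ref{eq:b}).
This proves Theorem \ref{thm:select}.
\end{proof}

\subsection{Proof of Theorems \ref{thm:joint} and \ref{thm:marginal}}
Taking expectations in (\ref{eq:noise}) shows that
\begin{equation}\label{eq:sd}
a_2^{-1}\|g\|^2\le\|g\|_{\sd}^2\le a_2\|g\|^2\quad\text{for all }g\in\Theta.
\end{equation}

\begin{lemma}\label{lem:clt}
Suppose that Assumption \ref{A4} holds and $NT\rho^2\to0$. For every nonrandom sequence
$u=u_N\in\Theta^0$ with $\|u\|_{\sd}=1$,
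\[
\sqrt{NT}\,\langle u,\ft-f_*\rangle\cid\mathrm{N}(0,1).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:clt}]
By (\ref{eq:sd}) and Lemma \ref{lem:norm}(i), $\|u\|+\|u\|_2\le C$.

\emph{Step 1: linearization.} On $\Omega$, define $\widehat u\in\Theta^0$ by
$\langle\widehat u,g\rangle_{NT}=\langle u,g\rangle$ for all $g\in\Theta^0$. Outside $\Omega$,
put $\widehat u=u$. Then $\widehat u$ depends only on $\ZZ$. On $\Omega$, the choice
$g=\widehat u-u$ and Lemma \ref{lem:norm}(ii) give
\[
\|g\|_{NT}^2=\langle u,g\rangle-\langle u,g\rangle_{NT}\le\Delta\|u\|\|g\|\le C\Delta\|g\|_{NT}.
\]
Hence $\|\widehat u-u\|_{NT}\le C\Delta$. On $\Omega$, the normal equations for $\ft$ yield
\begin{align*}
\langle u,\ft-f_*\rangle&=\langle\widehat u,\ft-f_*\rangle_{NT}
=\langle\widehat u,\bfY-f_*\rangle_{NT}\\
&=\langle u,\bfe\rangle_{NT}+\langle\widehat u-u,\bfe\rangle_{NT}
+\langle\widehat u,f_0-f_*\rangle_{NT}.
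\end{align*}
By (\ref{eq:noise}), the second term has second moment at most $C\ev\Delta^2/(NT)$. On $\Omega$,
the third is at most $C\rho$ in absolute value. Both are $o_P((NT)^{-1/2})$. It remains to show
that $S=\sqrt{NT}\langle u,\bfe\rangle_{NT}\cid\mathrm{N}(0,1)$.

\emph{Step 2: the normal limit.} Put $u_{it}=u(\bfZ_{it})-\ev u(\bfZ_{i1})$ and
$\bar u_i=T^{-1}\sum_tu_{it}$. Then
\[
S=\frac1{\sqrt{NT}}\sum_{i,t}(u_{it}-\bar u_i)\epsilon_{it},\qquad \ev S^2=\|u\|_{\sd}^2=1 .
\]
The density bounds give $\|u_{it}\|_{L^2}\le C$. Lemma \ref{lem:spline}(i) and Assumption
\ref{A4}(i) give
\begin{equation}\label{eq:four}
\|u_{is}\epsilon_{it}\|_{L^4}\le CK^{1/4}\quad\text{for all }i,s,t.
\end{equation}
We shall write $S=\sum_iw_i+R$, where $w_i$ is a centered function of $(\bfW_i,\bfe_i)$ and
\begin{equation}\label{eq:split}
\|w_i\|_{L^3}\le CK^{1/4}N^{-1/2},\qquad \ev R^2\to0 .
\end{equation}
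This suffices. Indeed, the $w_i$ are independent, $\Var(\sum_iw_i)\to1$, and
$\sum_i\ev|w_i|^3\le CK^{3/4}N^{-1/2}\to0$, so Lyapunov's theorem applies.

\emph{Diverging $T$.} Take
\[
w_i=\frac1{\sqrt{NT}}\sum_tu_{it}\epsilon_{it},\qquad
R=-\frac1{\sqrt{NT}}\sum_{i,t}\bar u_i\epsilon_{it}.
\]
The variables $u_{it}\epsilon_{it}$ are centered because $\ev(\epsilon_{it}|\bfZ_{it})=0$, and
they are mixing by Assumption \ref{A4}(iii). Lemma \ref{lem:mix} and (\ref{eq:four}) give the
first part of (\ref{eq:split}). Assumption \ref{A3}(ii) and (\ref{eq:mean}) give
$\ev R^2\le a_2N^{-1}\sum_i\ev\bar u_i^2\to0$.

\emph{Fixed $T$.} Let $S_i=(NT)^{-1/2}\sum_t(u_{it}-\bar u_i)\epsilon_{it}$, and take
$w_i=S_i-\ev S_i$ and $R=\ev S$. The first part of (\ref{eq:split}) follows from (\ref{eq:four})
and the triangle inequality. If $\ev(\bfe|\ZZ)=0$, then $R=0$. In general, let
$\mu=\ev(\bfe|\ZZ)$, whose blocks are $\mu_i=\ev(\bfe_i|\bfW_i)$ by Assumption \ref{A4}(ii). The
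matrix $\ev(\bfe\bfe^\top|\ZZ)-\mu\mu^\top$ is positive semidefinite, so $|\mu|^2\le a_2$. The
numbers $\tau_i=(\ev|\mu_i|^2)^{1/2}$ do not depend on $N$, and therefore
$\sum_{i\ge1}\tau_i^2\le a_2$. Conditioning on $\bfW_i$ and using the Cauchy--Schwarz inequality,
we get, for each fixed $k$,
\[
|R|\le\frac{C}{\sqrt N}\sum_{i\le N}\tau_i
\le\frac{C}{\sqrt N}\sum_{i\le k}\tau_i+C\Big(\sum_{i>k}\tau_i^2\Big)^{1/2}.
\]
Letting $N\to\infty$ and then $k\to\infty$ shows that $R\to0$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:joint} and \ref{thm:marginal}]
By Theorem \ref{thm:select}, $\fh=\ft$ with probability tending to one. By Lemma
\ref{lem:spline}(ii), $|\mathcal{L}_j(f_*)-\mathcal{L}_j(f_0)|\le C\rho=o((NT)^{-1/2})$. Hence
\begin{equation}\label{eq:final}
\sqrt{NT}\big(\mathcal{L}_j(\fh)-\mathcal{L}_j(f_0)\big)
=\sqrt{NT}\,\langle v_j^*,\ft-f_*\rangle+o_P(1),\qquad j=1,\ldots,p.
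\end{equation}

For Theorem \ref{thm:joint}, fix a nonzero $\eta\in\mathbb{R}^p$ and put
$v=\sum_j\eta_js_jv_j^*$. Assumption \ref{A5} gives $\|v\|_{\sd}^2\to\eta^\top\Sigma\eta>0$.
Since $s_j\le1$, (\ref{eq:final}) and Lemma \ref{lem:clt} with $u=v/\|v\|_{\sd}$ yield
\[
\sum_{j=1}^p\eta_js_j\sqrt{NT}\big(\mathcal{L}_j(\fh)-\mathcal{L}_j(f_0)\big)
\cid\mathrm{N}(0,\eta^\top\Sigma\eta).
\]
The Cram\'er--Wold theorem gives the joint limit.

For Theorem \ref{thm:marginal}, we first check that $\|v_j^*\|_{\sd}\ge c$. If $j\le d$, take
$g(\bfz)=z_j-1/2$. If $j>d$, then $h_j\to0$, and the proof of Lemma \ref{lem:spline}(ii) provides
$g\in\Theta_j$ uniformly within $1/2$ of the function $\cos(2\pi(z_j-z_{j,0}))$, whose integral
is zero. In both cases $g\in\Theta^0$ and $\|g\|\le3/2$. By (\ref{eq:sd}),
\[
1/2\le\mathcal{L}_j(g)=\langle v_j^*,g\rangle\le C\|v_j^*\|_{\sd}.
\]
We may therefore divide (\ref{eq:final}) by $\|v_j^*\|_{\sd}$. Lemma \ref{lem:clt} with
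$u=v_j^*/\|v_j^*\|_{\sd}$ shows that the quotient converges in distribution to
$\mathrm{N}(0,1)$. For $j>d$ this is the assertion. For $j\le d$ the assertion follows because
$\fh_j(z_{j,0})-f_{j,0}(z_{j,0})=(z_{j,0}-1/2)(\widehat\beta_j-\beta_{j,0})$ whenever $\fh=\ft$.
\end{proof}

\end{document}
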